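# On the Sharp Trade-off between Translation and Reconstruction in Cycle-Consistent Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A cycle-consistent network must make translated images look real, and must return every image to itself after a round trip. Existing theory suggests that the second task comes with the first. We show that the two tasks conflict for translators with a finite receptive field, and we determine the trade-off up to constants. Images are modelled as mixing Markov random fields. Two-way translation forces the two fields to have equal entropy, and we treat the generic case in which their varentropies differ. Among all deterministic translators of receptive radius $r$ with per-pixel Wasserstein errors at most $t$, the least pixelwise cyclic loss is of order

$$\frac{(\log 1/t)^{3/4}}{r\log r},\qquad\text{whenever }(\log r)^3\le\log(1/t)\le cr .$$

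The lower bound holds for every local architecture, and strided convolutions attain it. We also show that translating both ways with error $\epsilon$ needs radius $\mathcal O(\log 1/\epsilon)$, whereas doing so cycle-consistently needs radius $\epsilon^{-1+o(1)}$.

## 1 Introduction

CycleGAN [1] learns two maps $F$ and $G$ between image laws $\mu$ and $\nu$ from unpaired data. Two adversarial losses ask that $F_\#\mu\approx\nu$ and $G_\#\nu\approx\mu$. A cyclic loss asks that $G(F(x))\approx x$ and $F(G(y))\approx y$, pixel by pixel. The translators are convolutional, and the patch discriminators treat an image as a Markov random field [2].

Chakrabarty and Das [3] posed the problem of minimizing the cyclic loss subject to bounds on the two translation errors. They concluded that successful translation brings cycle-consistency with it. Their proof replaces the pixelwise loss by a distance between $\mu$ and $(G\circ F)_\#\mu$. That distance vanishes even if the round trip returns an unrelated image from the same law. It leaves open what the best pair of translators can achieve for the loss that is actually trained.

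We answer this question for local translators on arbitrarily large images. The amount of information in a region of an image fluctuates. An accurate translator must move information from rich regions to poor ones, and the required movement depends on pixels far outside its receptive field. Information that a local decoder can recover cannot move in this way. Accuracy must therefore be paid for in reconstruction error. Our contributions are the following.

- We construct translators whose errors in both directions are exponentially small in the receptive radius, with a controlled cyclic loss [Theorem (1)].
- We prove a matching lower bound for all local translators, whatever their depth, width or training. This gives the value of the constrained problem up to constants [Theorem (2), Corollary (1)].
- For independent pixels, we show that the least achievable translation error is $\exp(-\Theta(r^{4/3}))$ [Corollary (1)].
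- We show that cycle-consistency increases the required receptive field exponentially [Theorem (3), Corollary (2)].

## 2 Related work

Moriakov *et al.* [4] described the non-uniqueness of exact CycleGAN solutions. Sun *et al.* [5] bounded the excess risk under the pixelwise loss by approximating a Brenier map and its inverse. There, as in [3], translators see the whole input and all losses vanish together. Chu *et al.* [6] observed that CycleGAN hides information when the two entropies differ. The obstruction studied here persists when they agree.

With unbounded receptive fields, equal entropy suffices for zero loss, by Ornstein theory [7]. Following Parry [8], Harvey and Peres [9] and Gabor [10] showed that an exact code between i.i.d. fields of equal entropy and unequal varentropy has a heavy-tailed coding radius. In the plane its mean is infinite. These are the closest earlier results, and we borrow their comparison of first absolute moments of the information. Varentropy plays a related role in block conversion of distributions [11]. Theorem (1) shows that the obstruction of [9, 10] disappears for approximate codes, and Theorem (3) shows that it returns with an approximate inverse. We know of no earlier quantitative trade-off between the two errors.

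Sliding-block simulation of sources is studied in [12]. Our second-moment argument follows the leftover hash lemma [13], and our use of transport inequalities follows Marton [14]. The exponent $3/4$ originates in the matching theorem of Leighton and Shor [15, 16]. We use the form of it stated by Ding and Wirth [17] in their work on the random field Ising model.

## 3 Preliminaries

### 3.1 Notations

Pixels are indexed by $\mathbb Z^2$ with the maximum norm. For $S\subset\mathbb Z^2$, let $S^{+k}$ be the set of sites within distance $k$ of $S$, and $S^{-k}$ the set of sites at distance more than $k$ from $S^c$. The boundary $\partial S$ consists of the nearest-neighbour edges with exactly one end in $S$. For an array $z$, we write $z_S$ for its restriction and $z(S)=\sum_{v\in S}z_v$. We set $\Lambda_n=[-n,n]^2$ and $\operatorname{avg}_v z_v=\limsup_n z(\Lambda_n)/|\Lambda_n|$.

The data spaces are $\mathcal X=\Sigma_x^{\mathbb Z^2}$ and $\mathcal Y=\Sigma_y^{\mathbb Z^2}$, where the alphabets are finite and have at least two letters. They carry laws $\mu$ and $\nu$. Positive constants $c,C$, and those implicit in $\asymp$ and $\mathcal O$, depend only on these laws. Patterns are compared in Hamming distance, which is equivalent to the $L^1$ distance on a finite set of colours.

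Let $H$ denote Shannon entropy. Put $q=|\Sigma_x||\Sigma_y|$ and $\eta(u)=u\log(eq/u)$ on $[0,1]$, with $\eta(u)=\eta(1)$ for $u>1$. This function is concave and nondecreasing. Suppose that two random words $Z,Z'$ of length $k$, over at most $q$ letters, have expected distance at most $ku$. Fano's inequality gives

$$H(Z\mid Z')\le k\eta(u),\qquad |H(Z)-H(Z')|\le k\eta(u).\tag{1}$$

**Definition 1** (Local translator). *A map $F:\mathcal X\to\mathcal Y$ has radius $r$ if each $F(x)_v$ depends only on the pixels of $x$ within distance $r$ of $v$. It is convolutional if it also commutes with the shifts in $b\mathbb Z^2$ for some stride $b\le r$.*

**Definition 2** (Wasserstein distance per pixel). *Let $W_S(P,Q)$ be the 1-Wasserstein distance between the marginals of $P$ and $Q$ on $S$, under Hamming cost. We set $\bar d(P,Q)=\limsup_nW_{\Lambda_n}(P,Q)/|\Lambda_n|$.*

### 3.2 Problem setup

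For $X\sim\mu$, the reconstruction error is $\mathcal R_\mu(F,G)=\operatorname{avg}_v\mathbb P\big(G(F(X))_v\ne X_v\big)$. The cyclic loss is $\mathcal L_{cyc}=\mathcal R_\mu(F,G)+\mathcal R_\nu(G,F)$. Up to fixed weights, the CycleGAN objective is

$$\mathcal L_{cyc}+\bar d(F_\#\mu,\nu)+\bar d(G_\#\nu,\mu).\tag{2}$$

The constrained problem of [3], restricted to translators of radius $r$, has value

$$\mathcal C(r,t)=\inf\big\{\mathcal L_{cyc}:\ \bar d(F_\#\mu,\nu)\le t,\ \ \bar d(G_\#\nu,\mu)\le t\big\}.\tag{3}$$

Our bounds are expressed through

$$\vartheta=\frac{(\log 1/t)^{3/4}}{r},\qquad \omega(u)=\frac{u}{\log(1/u)} .$$

## 4 Theoretical analysis

Proofs of the lemmas and of Theorem (3) are in the Appendix.

### 4.1 Data distributions

Both laws satisfy the next two assumptions, which we state for $\mu$.

**Assumption 1** (Markov property). *The law is shift-invariant. There is a real function $\phi$ of the pixels in $[0,\rho]^2$, with shifts $\phi_v$, such that the conditional law on any finite $S$, given the rest, is proportional to $\exp(-\sum_{v\in S^{+\rho}}\phi_v)$.*

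We use the same $\rho\ge1$ for both laws. Conditional probabilities of single pixel values lie in $[c,1-c]$, so the entropy per pixel $h_\mu$ is positive.

**Assumption 2** (Local sampler). *One can write $X=\Psi(U)$, where $U$ is an i.i.d. uniform field and $\Psi$ commutes with shifts. There are radii $R_v$ with $\mathbb P(R_v>w)\le Ce^{-cw}$ such that the event $\{R_v\le w\}$, and the value $X_v$ on that event, are determined by $U$ within distance $w$ of $v$.*

Examples include independent pixels, the Ising and Potts ferromagnets at all temperatures above the critical one, and positive Markov fields with exponential strong spatial mixing [18, Theorem 1.1 and Corollary 1.5].

The *truncation* $X^{(w)}$ replaces $X_v$ by a fixed letter when $R_v>w$. Its restrictions to sets at mutual distance more than $2w$ are independent.

**Definition 3** (Varentropy). *Let $\xi^\mu_v=\phi_v-\mathbb E_\mu\phi$. The varentropy of $\mu$ is $\sigma_\mu^2=\sum_v\mathbb E_\mu[\xi_0^\mu\xi_v^\mu]$.*

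For independent pixels this is the variance of $\log\mu(X_0)$.

**Lemma 1.** *Each of the two laws has the following properties.*

*(a) If $S$ is finite and $S'\subset S^c$ is arbitrary, possibly empty, then for every $x$,*
$$\big|-\log\mu(x_S\mid x_{S'})-h_\mu|S|-\xi^\mu(S)\big|\le C|\partial S| .$$

*(b) Let $g$ depend on finitely many pixels and change by at most $o_v$ when pixel $v$ changes. Then $\mathbb Ee^{g-\mathbb Eg}\le\exp(C\sum_vo_v^2)$. For any event $\Omega$ of positive probability,*
$$W_S\big(\mu,\mu(\cdot\mid\Omega)\big)\le C\sqrt{|S|\log(1/\mu(\Omega))}.$$

*(c) As $\ell\to\infty$, the variable $\xi^\mu([1,\ell]^2)/\ell$ converges to $\mathcal N(0,\sigma_\mu^2)$ in 1-Wasserstein distance.*

By (a), $\xi^\mu(S)$ is the excess information in $S$. The relevant quantity is the largest excess per unit of boundary. For an array $z$ on $[1,m]^2$, let

$$\Gamma_m(z)=\max_{\emptyset\ne T\subset[1,m]^2}\frac{z(T)}{|\partial T|}.$$

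**Lemma 2.** *Let $m$ be large.*

*(a) If $\mathbb Ee^{\langle a,z\rangle}\le e^{C\|a\|_2^2}$ for all $a$, then $\mathbb P\big(\Gamma_m(z)>C'(\log m)^{3/4}+u\big)\le2e^{-cu^2}$ for all $u\ge0$.*

*(b) If $\varepsilon$ consists of independent fair signs, then $\mathbb E\Gamma_m(\varepsilon)\ge c(\log m)^{3/4}$.*

### 4.2 Class of discriminator functions

By duality, $\bar d$ corresponds to the class of all 1-Lipschitz critics. We need two consequences of small $\bar d$. First, restricting an optimal coupling on $\Lambda_n$ to the translates of a finite set $S$ gives

$$\operatorname{avg}_aW_{a+S}(P,Q)\le|S|\,\bar d(P,Q).\tag{4}$$

Second, let $F$ have radius $r$, let $Y=F(X)$, and suppose $\bar d(F_\#\mu,\nu)\le t$. Since $X_{\Lambda_n}$ determines $Y_{\Lambda_{n-r}}$, inequality (1) gives

$$0\le H(X_{\Lambda_n}\mid Y)\le H(X_{\Lambda_n})-H(Y_{\Lambda_{n-r}})\le|\Lambda_n|\big(h_\mu-h_\nu+\eta(t)+o(1)\big).\tag{5}$$

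Arbitrarily accurate translation in both directions therefore requires the following, which we assume from now on.

**Assumption 3** (Equal entropy). *$h_\mu=h_\nu=h$.*

Nothing forces the varentropies to agree. For instance, independent pixels with laws $(\frac14,\frac14,\frac14,\frac14)$ and $(\frac12,\frac18,\frac18,\frac18,\frac18)$ have equal entropy, and varentropies $0$ and $(\log2)^2$. This is Meshalkin's classical pair.

### 4.3 Translation guarantees

**Theorem 1.** *Let $r$ be large and $(\log r)^3\le\log(1/t)\le cr$. There are convolutional translators $F,G$ of radius $r$ such that*

$$\bar d(F_\#\mu,\nu)\le t,\qquad\bar d(G_\#\nu,\mu)\le t,\qquad\mathcal L_{cyc}\le C\,\omega(\vartheta).$$

*If both laws have independent pixels, the range extends to $\log(1/t)\le cr^{4/3}$.*

*Proof of Theorem 1.* Set $b=\lfloor r/4\rfloor$, $m=\lceil t^{-3}\rceil$ and $\kappa=K(\log1/t)^{3/4}$, where $K$ is a large constant. Cut the plane into cells $Q_i=bi+[1,b]^2$. The *interior* of a cell $Q$ is $Q^{-\rho}$, and the rest is its *frame*. For a set $T$ of indices, let $[T]=\bigcup_{i\in T}Q_i$. Neighbourhoods and boundaries of $T$ are taken in the index lattice.

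Most of the information in a cell will pass through unchanged, in the form of a label.

**Lemma 3** (Labels). *There is $c_0\in(0,\min(1,h/2))$ with the following property. Let $b$ be large, $(\log b)^2\le\kappa\le c_0b$, and $M=\lfloor e^{hb^2-\kappa b}\rfloor$. There are a map $\lambda_\mu$ from cell patterns to $\{1,\dots,M,*\}$ and a map $\hat x$ in the opposite direction such that:*

*(a) given any frame, each label $j\ne*$ has conditional probability at most $1/M$;*

*(b) the label $*$ has probability at most $Ce^{-c\kappa^2}$;*

*(c) the expected distance between $X_Q$ and $\hat x(\lambda_\mu(X_Q))$ is at most $Cb^2\omega(\kappa/b)$.*

The hypotheses of the lemma hold in both ranges of the theorem. Fix $\lambda_\mu$ and its counterpart $\lambda_\nu$. Write $x\sim_Ty$ if $\lambda_\mu(x_{Q_i})=\lambda_\nu(y_{Q_i})\ne*$ for every $i\in T$.

*Step 1: a randomized translator.* Give each cell a *seed*, consisting of one uniform variable per pixel and one extra uniform variable. Given an input $x$, fill the frame of $Q_i$ by running the sampler of $\nu$ on the pixel variables. The cell *fails* if some frame pixel needs a radius above $b$. Next, use the extra variable to draw an interior, giving each candidate the probability

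$$M\,\nu(\text{interior}\mid\text{frame})\,\mathbf 1\{x\sim_{\{i\}}y\}.$$

These numbers sum to at most one by Lemma (3a). With the remaining probability the cell fails. A failed cell outputs a fixed pattern. The output in $Q_i$ depends only on $x_{Q_i}$ and the seeds indexed by $\{i\}^{+1}$.

Let $\pi_T(y\mid x)$ be the probability that no cell of $T$ fails and that the output on $[T]$ agrees with $y$. Interiors are conditionally independent given the frames, so

$$\pi_T(y\mid x)\le M^{|T|}\,\nu(y_{[T]})\,\mathbf 1\{x\sim_Ty\}.\tag{6}$$

For the same reason, every event $\Omega$ depending on pixels outside $[T]$ satisfies

$$\mu(\Omega\cap\{X\sim_Ty\})\le\mu(\Omega)M^{-|T|}.\tag{7}$$

Together these give $\mathbb E\,\pi_T(y\mid X)\le\nu(y_{[T]})$.

Let $u_j,u_j'$ be the label probabilities under $\mu,\nu$. With an exactly sampled frame, a cell succeeds with probability $\sum_{j\ne*}Mu_ju'_j$. This is at least $1-u_*-u'_*$, because $u_j,u_j'\le1/M$. Hence, for $X\sim\mu$, a cell fails with probability at most $C(e^{-c\kappa^2}+b^2e^{-cb})$. The second term is absent for independent pixels.

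*Step 2: seeds from the input.* Call the pattern of $x$ on the $5\times5$ cells centred at $Q_i$ its *window* at $i$. Let $f$ be a random table that assigns an independent seed to each possible window. Define $F_f$ by using, at each $i$, the seed that $f$ assigns to the window at $i$. For fixed $f$, this is a deterministic map of stride $b$ and radius $4b\le r$.

Let $V=[1,m]^2$. The output on $[V]$ depends on the input on $[V^{+3}]$. Call such an input *good* if its cells carry pairwise distinct patterns and

$$\mu(x_{[T]})\le\exp\big(-hb^2|T|+\kappa b|\partial T|/16\big)\quad\text{for all }T\subset V^{+3}.$$

Call an output on $[V]$ *good* if

$$\nu(y_{[T]}\mid y_{[V\setminus T]})\ge\exp\big(-hb^2|T|-\kappa b|\partial T|/16\big)\quad\text{for all }T\subset V.$$

Two given cells coincide with probability at most $e^{-cb^2}$. By Lemma (1b), the arrays $-\xi^\mu(Q_i)/b$ and $\xi^\nu(Q_i)/b$ satisfy the hypothesis of Lemma (2a). For large $K$, Lemmas (1a) and (2a) thus bound the $\mu$-probability of bad inputs and the $\nu$-probability of bad outputs by $Cm^4e^{-c\kappa^2}$.

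Write $x\to y$ if $F_f$ produces $y$ on $[V]$ with no failure there, and set

$$p_f(y)=\mathbf 1\{y\text{ good}\}\sum_{x\text{ good}}\mu(x)\mathbf 1\{x\to y\}.$$

A good input has distinct windows and so receives independent seeds. Step 1 therefore gives

$$\mathbb E_f\sum_yp_f(y)\ge1-Cm^4\big(e^{-c\kappa^2}+b^2e^{-cb}\big)\ge1-m^{-2}.\tag{8}$$

Only the term $b^2e^{-cb}$ requires $\log(1/t)\le cr$.

*Step 3: the second moment.* Fix good inputs $x,x'$. Let $T_0$ be the set of $i\in V^{+1}$ such that the window of $x'$ at $i$ equals the window of $x$ at some $i+a_i\in V^{+1}$. Put $T_1=T_0^{+1}$ and $T_2=T_1^{+1}$.

The output of $x'$ on $[V\setminus T_1]$ uses distinct table entries, none of which is used by $x$. Hence

$$\mathbb P_f(x\to y,\ x'\to y)\le\pi_V(y\mid x)\,\pi_{V\setminus T_1}(y\mid x').$$

By (6), it follows that

$$\mathbb E_f\sum_y\frac{p_f(y)^2}{\nu(y)}\le\max_{x,y\text{ good}}\ \sum_{x'\text{ good}}\frac{\mu(x')\,M^{|V\setminus T_1|}\,\mathbf 1\{x'\sim_{V\setminus T_1}y\}}{\nu(y_{[V\cap T_1]}\mid y_{[V\setminus T_1]})}.\tag{9}$$

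The terms with $T_1=\emptyset$ sum to at most $1$, by (7). Group the other terms by the pair $(T_1,x'_{[T_2]})$, and let $j=|T_2\setminus T_1|$.

Each edge of $\partial T_1$ or $\partial T_2$ has an end in $T_2\setminus T_1$, so both boundaries have size at most $4j$. Also $|\partial(V\cap T_1)|\le|\partial T_1|$, since intersecting with a square does not increase the number of runs in any row or column. Apply (7) to $V\setminus T_2$, and then use goodness. One group contributes at most

$$\frac{\mu(x'_{[T_2]})\,M^{j}}{\nu(y_{[V\cap T_1]}\mid y_{[V\setminus T_1]})}\le\exp\Big(-hb^2j+(hb^2-\kappa b)j+\frac{8j\kappa b}{16}\Big)=e^{-\kappa bj/2}.$$

We now count the groups. A finite set is determined by its boundary, so there are at most $(Cm^2)^{4j}$ choices of $T_1$. Each has at most $j$ connected components.

If $i,i'\in T_0$ are within distance $3$, their windows share a cell. The cells of $x$ are distinct, so $a_i=a_{i'}$. Thus each component of $T_1$ has a single shift $a$. These shifts and $x$ determine $x'_{[T_2]}$. There are consequently at most $(Cm^2)^{5j}$ groups with a given $j$.

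Since $\kappa b\ge\kappa^2\gg\log m$, the right side of (9) is at most $1+m^{-2}$. With (8), this yields

$$\mathbb E_f\sum_y\frac{(p_f(y)-\nu(y))^2}{\nu(y)}\le3m^{-2}.$$

By Cauchy–Schwarz, some table satisfies $\sum_y|p_f(y)-\nu(y)|\le2/m$. Let $F$ be its translator. Since $p_f$ is dominated by the law of the outputs produced without failure,

$$\big\|(F_\#\mu)_{[V]}-\nu_{[V]}\big\|_{TV}\le2/m,\qquad\mathbb P(\text{some cell of }V\text{ fails})\le2/m.\tag{10}$$

Construct $G$ in the same way, with the same label maps.

*Step 4: the losses.* Let $w=b\lceil\sqrt m\rceil$ and $Y\sim\nu$. Consider the translates of $[V]$ by $(mb+10w)\mathbb Z^2$. They cover all but a fraction $C/\sqrt m$ of the plane. Each of the fields $F(X^{(w)})$ and $Y^{(w)}$ is independent across these translates. On each translate, their laws differ by at most $2/m+Cm^2b^2e^{-cw}$ in total variation. Couple them translate by translate and undo the truncation. This gives $\bar d(F_\#\mu,\nu)\le C/\sqrt m\le t$, and likewise for $G$.

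Finally, let $X'=G(F(X))$ and take $Q=Q_i$ with $\{i\}^{+3}\subset V$. By (10) for both maps, the law of $X'_Q$ is within $4/m$ of that of $X_Q$. With probability at least $1-6/m$ neither map fails at $Q$, and then $\lambda_\mu(X'_Q)=\lambda_\mu(X_Q)$. Compare both patterns with $\hat x$ of this label. By Lemma (3c) and periodicity,

$$\mathcal R_\mu(F,G)\le C\omega(\kappa/b)+10/m\le C\omega(\vartheta).$$

The other cycle is symmetric. ∎

**Remark 1.** With one-hot inputs, these translators are realized exactly by a strided convolution, a ReLU layer and a transposed convolution. It suffices to use one hidden channel per input pattern.

**Remark 2.** The restriction $\log(1/t)\le cr$ is necessary in general, up to the constant. If $\mu$ has independent pixels, then outputs at distance $2r+1$ are independent. Ising spins at that distance have covariance at least $e^{-Cr}$, which forces $t\ge e^{-C'r}$.

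### 4.4 Cycle consistency analysis

The converse needs accurate translation in one direction only. It assumes no weight sharing, and $G$ may be any local decoder.

**Theorem 2.** *Suppose $\sigma_\mu\ne\sigma_\nu$. There are $c,t_0>0$ with the following property. If $F,G$ have radius $r\ge1$ and $\bar d(F_\#\mu,\nu)\le t$, where $0<t\le\min(t_0,r^{-200})$, then*

$$\eta\big(\mathcal R_\mu(F,G)\big)\ge c\,\frac{(\log1/t)^{3/4}}{r}.$$

*Proof of Theorem 2.* After adjusting the constants, we may assume $r\ge\rho$. Set

$$m=\lfloor t^{-1/200}\rfloor\ge r,\qquad\ell=m^{20},\qquad N=m\ell .$$

Then $t\le N^{-9}$, and $m$ is large when $t_0$ is small. Let $X\sim\mu$, $Y=F(X)$ and $\delta_v=\mathbb P(G(Y)_v\ne X_v)$. Write $\xi_v=\xi_v^\mu(X)$ and $\zeta_v=\xi^\nu_v(Y)$. The centred information gain in a region is

$$\Delta(S)=\zeta(S)-\mathbb E\zeta(S)-\xi(S).$$

Call an $N\times N$ square $D$ *regular* if

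$$W_{D^{+\rho}}(F_\#\mu,\nu)\le N^{-3}\qquad\text{and}\qquad\mathcal E(D):=H(X_D\mid Y,X_{D^c})\le1 .$$

By (4), the first quantity averages to at most $CN^2t$ over the positions of $D$. For disjoint squares inside $\Lambda_n$, the chain rule gives $\sum\mathcal E(D)\le H(X_{\Lambda_n}\mid Y)$. The positions split into $N^2$ families of disjoint squares, so by (5) the second quantity averages to at most $N^2\eta(t)$. Markov's inequality shows that at least half of the positions in $\Lambda_n$ are regular, for all large $n$.

Fix a regular square $D$ and cut it into $m^2$ blocks $B_i$ of side $\ell$. The next lemma says that a region can gain information only to the extent that its input is left undetermined by its output.

**Lemma 4** (Information balance). *With probability at least $1-3N^{-3}$, every nonempty union $S$ of blocks satisfies*
$$\Delta(S)\le H(X_{S^{-r}}\mid Y_S)+C|\partial S| .$$

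The undetermined amount is controlled by reconstruction errors near the boundary alone.

**Lemma 5.** *For every such $S$,*
$$H(X_{S^{-r}}\mid Y_S)\le1+\sum_{v\in S\setminus S^{-3r}}\eta(\delta_v).$$

Unequal varentropies make the gains $z_i=\Delta(B_i)/\ell$ fluctuate. Put $a=|\sigma_\mu-\sigma_\nu|/4$.

**Lemma 6.** *There are independent centred variables $z'_i$ with $\sum_i\mathbb E|z_i-z'_i|\le1$ and $\mathbb E|z_i'|\ge2a$.*

Identify each side $e$ of a block with an edge of the index lattice. Let $Z_e$ be the set of pixels within distance $3r$ of a pixel adjacent to that side, so that $|Z_e|\le Cr\ell$. If $S=\bigcup_{i\in T}B_i$, the sets $Z_e$ with $e\in\partial T$ cover $S\setminus S^{-3r}$. Define

$$\gamma_e=C+\frac1\ell\sum_{v\in Z_e}\eta(\delta_v),\qquad\Phi(z,\gamma)=\max_{T\subset[1,m]^2}\Big\{z(T)-\sum_{e\in\partial T}\gamma_e\Big\},$$

where $T$ may be empty. The function $\Phi$ is convex, nonincreasing in $\gamma$, and 1-Lipschitz in $z$ for the $\ell^1$ norm.

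For large $C$, Lemmas (4) and (5) give $\Phi(z,\gamma)=0$ with probability at least $1-3N^{-3}$. Always $\Phi(z,\gamma)\le CN^2$. Thus $\mathbb E\Phi(z,\gamma)\le1$ and $\mathbb E\Phi(z',\gamma)\le2$.

Let $\varepsilon_i$ be independent fair signs. For every real $s$,

$$\mathbb E|z_i'-s|\ge\max(|s|,2a-|s|)\ge\max(|s|,a)=\mathbb E|a\varepsilon_i-s| .$$

As the means agree, $z'_i$ dominates $a\varepsilon_i$ in the convex order. Replacing one coordinate at a time gives

$$\mathbb E\,\Phi(a\varepsilon,\gamma)\le2.\tag{11}$$

In (11), only $\gamma$ depends on the position of $D$. Average over the regular positions in a large $\Lambda_n$. By concavity of $\eta$, the average of each $\gamma_e$ is at most

$$\bar\gamma=C+Cr\,\eta\big(\mathcal R_\mu(F,G)\big).$$

By convexity and monotonicity, (11) remains true with every $\gamma_e$ replaced by $\bar\gamma$. Since $\Phi(a\varepsilon,\bar\gamma)\ge a\Gamma_m(\varepsilon)-\bar\gamma$, Lemma (2b) gives $\bar\gamma\ge c(\log m)^{3/4}-2$. For small $t_0$, this is the claim. ∎

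Theorems (1) and (2) determine the value of problem (3).

**Corollary 1** (Translation–reconstruction trade-off). *Let $\sigma_\mu\ne\sigma_\nu$ and let $r$ be large. Then*

$$\mathcal C(r,t)\asymp\frac{(\log1/t)^{3/4}}{r\log r}\qquad\text{for }(\log r)^3\le\log(1/t)\le cr,$$

*and (3) is infeasible when $\log(1/t)\ge Cr^{4/3}$. For independent pixels, $\mathcal C(r,t)\asymp\omega(\vartheta)$ throughout $(\log r)^3\le\log(1/t)\le cr^{4/3}$. In that case the least achievable translation error is $\exp(-\Theta(r^{4/3}))$.*

*Proof.* For $\vartheta\le1/2$, the inequality $\eta(u)\ge c\vartheta$ implies $u\ge c'\omega(\vartheta)$. In the first range, $\log(1/\vartheta)\asymp\log r$. Infeasibility follows because $\eta$ is bounded. ∎

The penalized objective (2) allows larger translation errors than Theorem (2) covers. The following bound applies to all of them.

**Theorem 3.** *Suppose $\sigma_\mu>\sigma_\nu$. All translators $F,G$ of radius $r\ge2$ satisfy*

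$$\bar d(F_\#\mu,\nu)+\mathcal R_\mu(F,G)\ge\frac{c}{r\log r}.$$

**Corollary 2** (Exponential cost of cycle-consistency). *Let $\sigma_\mu\ne\sigma_\nu$ and let $\epsilon$ be small. Radius $C\log(1/\epsilon)$ suffices to bring both translation errors below $\epsilon$. The least radius that brings the objective (2) below $\epsilon$ lies between*

$$\frac{c}{\epsilon\log(1/\epsilon)}\qquad\text{and}\qquad\frac{C(\log1/\epsilon)^{5/4}}{\epsilon}.$$

*Proof.* The upper bounds are Theorem (1) with $\log(1/t)=cr$ and with $\log(1/t)=(\log r)^3$. The lower bound is Theorem (3), after exchanging $\mu$ and $\nu$ if necessary. ∎

## 5 Conclusion and Future Work

For local deterministic translators between generic Markov image laws of equal entropy, cycle-consistency does not come with translation. The best possible reconstruction error grows as the translation error shrinks, at a rate that we determined up to constants. The lower bounds concern population losses, so more data or better training cannot avoid them.

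**Equal varentropies:** Theorem (1) still applies when $\sigma_\mu=\sigma_\nu$, but the lower bounds do not. The correct rate in this case is open.

**Architectures:** Our construction uses a stride of order $r$ and very wide layers. Whether small networks of stride one attain the same trade-off is open. Injected noise and layers that pool over the whole image fall outside Definition (1), and so are possible ways around Theorem (2).

## References

[1] J.-Y. Zhu, T. Park, P. Isola, A. Efros. Unpaired image-to-image translation using cycle-consistent adversarial networks. ICCV, 2017.

[2] P. Isola, J.-Y. Zhu, T. Zhou, A. Efros. Image-to-image translation with conditional adversarial networks. CVPR, 2017.

[3] A. Chakrabarty, S. Das. On translation and reconstruction guarantees of the cycle-consistent generative adversarial networks. NeurIPS, 2022.

[4] N. Moriakov, J. Adler, J. Teuwen. Kernel of CycleGAN as a principal homogeneous space. ICLR, 2020.

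[5] L. Sun, D. Shen, H. Feng. Theoretical insights into CycleGAN: analyzing approximation and estimation errors in unpaired data generation. arXiv:2407.11678.

[6] C. Chu, A. Zhmoginov, M. Sandler. CycleGAN, a master of steganography. arXiv:1712.02950.

[7] D. Ornstein, B. Weiss. Entropy and isomorphism theorems for actions of amenable groups. J. Analyse Math., 1987.

[8] W. Parry. Finitary isomorphisms with finite expected code lengths. Bull. London Math. Soc., 1979.

[9] N. Harvey, Y. Peres. An invariant of finitary codes with finite expected square root coding length. Ergodic Theory Dynam. Systems, 2011.

[10] U. Gabor. Moments of finitary factor maps between Bernoulli processes. arXiv:2509.06018.

[11] W. Kumagai, M. Hayashi. Second-order asymptotics of conversions of distributions and entangled states based on Rayleigh-normal probability distributions. IEEE Trans. Inform. Theory, 2017.

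[12] M. Mao, R. Gray, T. Linder. Rate-constrained simulation and source coding IID sources. arXiv:1008.2008.

[13] R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. STOC, 1989.

[14] K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory, 1986.

[15] T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica, 1989.

[16] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[17] J. Ding, M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. Duke Math. J., 2023. arXiv:2011.08768.

[18] Y. Spinka. Finitary codings for spatial mixing Markov random fields. Ann. Probab., 2020. arXiv:1803.10578.

[19] J.-R. Chazottes, S. Gallo, D. Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618.

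[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix

***Proof of Lemma (1).*** (a) In Assumption 1, at most $C|\partial S|$ terms have $v\notin S$ or involve a pixel outside $S$. Hence

$$-\log\mu(x_S\mid x_{S^c})=a_S+\xi^\mu(S)+\mathcal O(|\partial S|)$$

for a constant $a_S$. Changing $x_{S^c}$ changes $\xi^\mu(S)$ by $\mathcal O(|\partial S|)$. Averaging over the unconditioned pixels therefore gives the same formula for every $S'$. So $H(X_S)$ and $H(X_S\mid X_{S^c})$ both equal $a_S+\mathcal O(|\partial S|)$. The chain rule in lexicographic order gives $H(X_S\mid X_{S^c})\le h_\mu|S|\le H(X_S)$. Thus $a_S=h_\mu|S|+\mathcal O(|\partial S|)$.

(b) By [19, Theorem 3.1], the first inequality holds for every finite-valued finitary factor of an i.i.d. field on $\mathbb Z^2$ whose coding radius has a finite fourth moment. Assumption 2 provides this. For a 1-Lipschitz function $g$ of $x_S$ and $s>0$, Jensen's inequality then gives

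$$s\big(\mathbb E[g\mid\Omega]-\mathbb Eg\big)\le\log(1/\mu(\Omega))+Cs^2|S| .$$

Optimize over $s$ and use Kantorovich duality.

(c) By truncation, covariances decay exponentially, so the normalized variance over squares tends to $\sigma_\mu^2$. Pack $[1,\ell]^2$ with squares of side $\lfloor\ell^{1/2}\rfloor$, separated by gaps of width $\lfloor\ell^{1/4}\rfloor$. By (b), the uncovered part contributes $o(\ell)$. After truncation, the sums over the small squares are i.i.d., and their normalized fourth moments are bounded by (b). Lyapunov's theorem gives convergence in law, and (b) gives uniform integrability. ∎

***Proof of Lemma (2).*** Let $g$ be an array of independent standard Gaussians. By [17, Theorem 1.6], the maximum of $g(T)/|\partial T|$ over connected $T\subset\Lambda_n$ containing the origin has mean of order $(\log n)^{3/4}$.

The ratio for any set is at most the largest ratio among its components. Since $|\partial T|\ge4\sqrt{|T|}$, each anchored maximum is 1-Lipschitz in $g$. By Gaussian concentration, maximizing over $m^2$ anchors adds at most $C\sqrt{\log m}$. Hence $\mathbb E\Gamma_m(g)\asymp(\log m)^{3/4}$.

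For (a), we use Talagrand's comparison theorem [20, Theorems 8.5.5 and 8.6.1]. For $z$ as in the lemma and a finite set $\mathcal A$ containing $0$, it gives

$$\max_{\mathcal A}\langle a,z\rangle\le C\big(\mathbb E\max_{\mathcal A}\langle a,g\rangle+u\operatorname{diam}\mathcal A\big)$$

with probability at least $1-2e^{-u^2}$. Take $\mathcal A=\{0\}\cup\{\mathbf 1_T/|\partial T|\}$, whose diameter is at most $1$.

For (b), let $k=\lfloor m^{1/3}\rfloor$ and consider only unions of $k\times k$ blocks of side $k^2$. By the $L^1$ Berry–Esseen theorem, each block sum divided by $k^2$ can be coupled to a standard Gaussian with mean error $C/k^2$. Therefore $\mathbb E\Gamma_m(\varepsilon)\ge\mathbb E\Gamma_k(g)-C$. ∎

***Proof of Lemma (3).*** Put $\theta=\kappa/b$, $\delta=\omega(\theta)$ and $\epsilon=e^{-\kappa b/2}$. Note that $\delta\ge(\log b)/b$. Let $Q'=Q^{-w}$ with $w=\lceil C\log b\rceil$. By truncation, the joint law of the frame and $X_{Q'}$ is within $1/b$ of the product of its marginals in total variation. Also $|Q\setminus Q'|\le4wb$, which is both $o(\kappa b)$ and $\mathcal O(\delta b^2)$.

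*Preliminary labels.* Let $\mathcal T$ be the set of patterns on $Q'$ with $|\log\mu(x)+hb^2|\le\kappa b/4$. By Lemma (1), $\mu(\mathcal T^c)\le2e^{-c\kappa^2}$. Each pattern of $\mathcal T$ has mass at most $\epsilon/M$.

Let $k=\lceil3\delta b^2\rceil$. Changing one pixel changes $\log\mu(x)$ by at most a constant $C_1$. So at most $\exp(hb^2+\kappa b/4+C_1k)$ patterns lie within distance $k$ of $\mathcal T$. For small $c_0$ we have $|Q'|/k\ge e^{C_1}/\theta$, and hence

$$\binom{|Q'|}{k}e^{-C_1k}\ge\theta^{-k}\ge e^{3\kappa b}.$$

Each pattern belongs to at least $\binom{|Q'|}{k}$ balls of radius $k$. Averaging over centres, any subset of $\mathcal T$ of mass at least $\delta$ meets some such ball in mass at least

$$\delta\exp(3\kappa b-hb^2-\kappa b/4)\ge1/M .$$

Repeatedly remove from $\mathcal T$ a subset of such a ball with mass in $[(1-\epsilon)/M,1/M]$. Give it a new label $\lambda_0=j$, and let $\hat x(j)$ extend the centre of the ball to $Q$. Stop when the remaining mass is below $\delta$ or when $M$ labels have been used. Set $\lambda_0=*$ on all other patterns, and define the remaining values of $\hat x$ arbitrarily. Then $\mathbb P(\lambda_0=*)\le2\delta$.

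*Balancing.* Fix a frame, and let $\mu'$ be the conditional law of the interior. Call an interior *light* if its $\mu'$-mass is at most $\epsilon/M$. By Lemma (1), the interior is light with overall probability at least $1-e^{-c\kappa^2}$.

First put in class $j$ a maximal family of light interiors with $\lambda_0=j$ and total mass at most $1/M$. Then put each remaining light interior in any class that stays within mass $1/M$. Give the label $*$ to what is left. This defines $\lambda_\mu$ and proves (a).

If a light interior is left over, every class has mass above $(1-\epsilon)/M$. In all cases, then, $\mu'(\lambda_\mu=*)\le\epsilon+\mu'(\text{not light})$. This proves (b).

By maximality, the light interiors with $\lambda_0\ne*$ and $\lambda_\mu\ne\lambda_0$ have total mass at most

$$\sum_j\Big(\mu'(\lambda_0=j)-\frac{1-\epsilon}{M}\Big)^+\le\epsilon+\|\mu'_{Q'}-\mu_{Q'}\|_{TV}.$$

The last term averages to at most $1/b$ over frames. So $\lambda_\mu=\lambda_0\ne*$ with probability at least $1-C\delta$. On this event the distance in (c) is at most $k+4wb\le C\delta b^2$. ∎

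***Proof of Lemma (4).*** Fix $S$. Write $S_k=S^{-kr}$, $p=|\partial S|\ge4\ell$ and $L=S^{+r}\setminus S_3$. Since $S$ is a union of blocks of side $\ell\gg r$, we have $|\partial S_1|\le Cp$ and $\ell\le|L|\le Crp$. Let $P$ denote probability mass functions under the joint law of $(X,Y)$, and put

$$J=-\log P(Y_S\mid X_{S_1}).$$

We prove three estimates.

*(i) Comparison with $\nu$.* Let $\mathcal G=\{P(Y_D)\le2\nu(Y_D)\}$. This event does not depend on $S$. Total variation is bounded by $W_D$, so regularity gives $\mathbb P(\mathcal G^c)\le2N^{-3}$. Since $\mathbb P(Y_S=y,\mathcal G)\le2\nu(y)$,

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{P(X_{S_1},Y_S)}{\nu(Y_S)}\Big]\le\sum_{x,y}2P(x,y)=2 .$$

On $\mathcal G$, outside an event of probability $2e^{-p}$, we therefore have

$$-\log\nu(Y_S)\le-\log\mu(X_{S_1})+J+p.\tag{12}$$

*(ii) The event $\Omega=\{J>\mathbb EJ+p\}$ has probability at most $e^{-\sqrt\ell}$.* The pattern $Y_{S_2}$ is a function of $X_{S_1}$, and $Y_{S\setminus S_2}$ is a function of $X_L$. Given $X_{S_1\setminus S_3}$, the pixels in $S_3$ are independent of those outside $S_1$. Hence

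$$J=-\log P(Y_{S\setminus S_2}\mid X_{S_1\setminus S_3}).$$

Suppose that $\mathbb P(\Omega)>e^{-\sqrt\ell}$, and use primes for quantities conditioned on $\Omega$. By Lemma (1b), the two laws of $X_L$ can be coupled with expected distance at most $C|L|\ell^{-1/4}$. One input pixel affects at most $Cr^2$ output pixels, and $r^2\ell^{-1/4}\le m^{-3}$. Apply (1) to $(X_{S_1\setminus S_3},Y_{S\setminus S_2})$ and to $X_{S_1\setminus S_3}$, both padded to arrays on $L$. This gives

$$H'(Y_{S\setminus S_2}\mid X_{S_1\setminus S_3})\le\mathbb EJ+2|L|\,\eta(Cm^{-3})\le\mathbb EJ+p/2 .$$

The mean $\mathbb E'J$ exceeds the left side by a conditional relative entropy, which is at most $\log(1/\mathbb P(\Omega))<\sqrt\ell$. So $\mathbb E'J<\mathbb EJ+p$, contradicting the definition of $\Omega$.

*(iii) The outer layer.* By Lemma (1b), $\xi(S\setminus S_1)\ge-p$ outside an event of probability $e^{-cp/r}\le e^{-\sqrt\ell}$.

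To combine the estimates, note that $H(Y_S)\le-\mathbb E\log\nu(Y_S)$. By Lemma (1a),

$$\mathbb EJ=H(Y_S)-H(X_{S_1})+H(X_{S_1}\mid Y_S)\le h|S|+\mathbb E\zeta(S)-h|S_1|+H(X_{S_1}\mid Y_S)+Cp .$$

Insert this and (ii) into (12), and apply Lemma (1a) to both logarithms. We obtain

$$\zeta(S)-\mathbb E\zeta(S)-\xi(S_1)\le H(X_{S_1}\mid Y_S)+Cp .$$

By (iii), we may replace $\xi(S_1)$ by $\xi(S)$. There are at most $2^{m^2}$ sets $S$, and $\sqrt\ell=m^{10}$. The total exceptional probability is at most $2N^{-3}+4\cdot2^{m^2}e^{-m^{10}}\le3N^{-3}$. ∎

***Proof of Lemma (5).*** Keep the notation $S_k=S^{-kr}$. For $v\in S_1$, the pixel $G(Y)_v$ is a function of $Y_S$. By (1),

$$H(X_{S_1\setminus S_3}\mid Y_S)\le\sum_{v\in S_1\setminus S_3}\eta(\delta_v).$$

Given $X_{S_1\setminus S_3}$, the pair $(X_{S_3},Y_{S_2})$ is independent of $X_{S_1^c}$. Moreover, $X_{S_3^c}$ determines $Y$ outside $S_2$. Therefore

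$$H(X_{S_3}\mid Y_S,X_{S_1\setminus S_3})\le H(X_{S_3}\mid Y_{S_2},X_{S_1\setminus S_3})=H(X_{S_3}\mid Y,X_{S_3^c})\le\mathcal E(D)\le1 .$$

Add the two bounds. ∎

***Proof of Lemma (6).*** Let $w=\sqrt\ell$. Evaluate $\ell^{-1}(\zeta-\xi)(B_i^{-2w})$ on the input $X^{(w)}$, centre it, and call the result $z'_i$. These variables depend on sets at mutual distance more than $2w$, so they are independent.

The sum over the omitted margin depends on at most $Cw\ell$ input pixels, each with influence at most $Cr^2$. Lemma (1b) and Assumption 2 give

$$\mathbb E|z_i-z'_i|\le Cr^2\sqrt{w/\ell}+C\ell^3e^{-cw}\le Cm^{-3}.$$

Summing over the $m^2$ blocks proves the first claim.

By regularity, the law of $\zeta(B_i)$ is within $CN^{-3}$, in 1-Wasserstein distance, of the law of $\xi^\nu(B_i)$ under $\nu$. The triangle inequality and Lemma (1c) give, as $m\to\infty$,

$$\mathbb E|z_i|\ge\frac1\ell\Big|\,\mathbb E|\zeta(B_i)-\mathbb E\zeta(B_i)|-\mathbb E|\xi(B_i)|\,\Big|=\sqrt{2/\pi}\,|\sigma_\mu-\sigma_\nu|+o(1).$$

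The second claim follows because $\sqrt{2/\pi}>1/2$. ∎

***Proof of Theorem (3).*** We bias the input towards information-rich patterns, gently enough that the decoder still works. The output then has too little room to store the added information.

Let $\epsilon$ be the left side of the claimed inequality, and assume $r\ge\rho$ as before. Keep the notation $Y,\xi,\zeta,\delta_v$. Tile the plane by squares $S_i$ of side $\ell=Kr$, with $K$ a large constant, and let $A_i=S_i^{-2r}$ be their cores.

Let $s_i$ be a conditional median of $\xi(A_i)$ given $X_{A_i^c}$, chosen as a function of the pixels in $A_i^{+\rho}\setminus A_i$. Let $g_i$ be the sign of $\xi(A_i)-s_i$. On ties, choose its value in $[-1,1]$ so that $\mathbb E[g_i\mid X_{A_i^c}]=0$.

Let $\Lambda$ be the union of the $k$ tiles that meet $\Lambda_n$. Use primes for the probability measure with density $\prod_i(1+g_i)\le2^k$ over these tiles. If $\psi$ depends on no core other than $A_i$, then $\mathbb E'\psi=\mathbb E[(1+g_i)\psi]$. In particular, pixel $v$ is now reconstructed wrongly with probability at most $2\delta_v$. By (1),

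$$-\mathbb E'\log\mu(X_\Lambda)-k\log2\le H'(X_\Lambda)\le-\mathbb E'\log\nu(Y_{\Lambda^{+r}})+\sum_{v\in\Lambda}\eta(2\delta_v).$$

As $n\to\infty$, Lemma (1a) turns this into

$$\frac1k\sum_i\mathbb E\big[(1+g_i)(\xi(S_i)-\zeta(S_i))\big]\le\log2+\ell^2\eta(2\epsilon)+o(1).\tag{13}$$

Below, $o_K(1)$ tends to zero as $K\to\infty$, uniformly in $r$. Let $A_i'=A_i^{-\lceil\sqrt\ell\rceil}$. By Lemma (1b), the sums of $\xi$ over $S_i$, $A_i$ and $A_i'$ differ by $o_K(1)\ell$ in $L^1$. By truncation, $\xi(A'_i)$ and $s_i$ are independent up to total variation $C\ell^2e^{-c\sqrt\ell}$, and both are bounded by $C\ell^2$. Lemma (1c) now gives

$$\mathbb E[(1+g_i)\xi(S_i)]\ge\mathbb E|\xi(A_i)-s_i|-o_K(1)\ell\ge\big(\sqrt{2/\pi}\,\sigma_\mu-o_K(1)\big)\ell .$$

On the other hand, $(1+g_i)\zeta(S_i)\le\zeta(S_i)+|\zeta(S_i)|$. Coupling $Y$ optimally with $\nu$ and using Lemma (1c) gives

$$\frac1k\sum_i\mathbb E[(1+g_i)\zeta(S_i)]\le\big(\sqrt{2/\pi}\,\sigma_\nu+o_K(1)\big)\ell+C\ell^2\epsilon+o(1).$$

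Insert both bounds into (13) and let $n\to\infty$. For large $K$,

$$\tfrac12(\sigma_\mu-\sigma_\nu)\,\ell\le C\ell^2\eta(2\epsilon).$$

Hence $\eta(2\epsilon)\ge c/r$, which gives $\epsilon\ge c'/(r\log r)$. ∎
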